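# Direct Preference Optimization with Selected Ratings: A Square-Root Law and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) can be supplemented with rating gaps, which record by how much one response beats another. The known guarantees for this combination only match the better of the two sources used alone. We ask which pairs should be rated when a dataset has $N$ ranked pairs and the budget allows $M\le N$ ratings. We show that a suitable choice makes the data worth about $\sqrt{NM}$ fully rated pairs, up to an additive error that does not depend on coverage. This holds for every finite realizable policy class, with only polynomial dependence on the reward range. The method runs DPO once and then requests ratings for responses that have few peers of similar quality. We prove that the rate is optimal up to logarithms and powers of the reward range, even among learners that rate arbitrary responses adaptively. We also prove that the gain disappears if the ratings are placed without reading the rankings.

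## 1 Introduction

A ranking says little about the size of a large reward difference, because its outcome is almost certain. Viano et al. (2026) address this by adding rating gaps to DPO. Since ratings cost more than rankings, they also consider $N$ ranked pairs of which about $M$ are rated at random. Their Theorem D.2 bounds the suboptimality of their algorithm ML-RDPO by a constant times

$$\sqrt{Cd\,\min\Big\{\frac{R^2+\mathbb V}{M},\ \frac{R^2e^{4R}}{N}\Big\}}. \tag{1}$$

Here $C$ measures coverage, $d$ is the logarithm of the size of the policy class, $R$ is the reward range and $\mathbb V$ is the rating variance. One could obtain (1) by discarding one of the two sources. When $R$ is large, it assigns no value to the rankings, however much they outnumber the ratings.

In this paper the learner decides which pairs to rate. *Which pairs should it choose, and can the two sources then be worth more together than either is alone?*

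An informal calculation suggests the answer. Suppose a fraction $\rho$ of the responses to a prompt have roughly the same quality as a given response. Only comparisons with these peers are informative, so the rankings act on it like a sample of size $N\rho$. We can afford to rate it with probability proportional to $1/\rho$, because the average of $1/\rho$ is at most $1+R$. Ignoring that factor, the ratings act like a sample of size $M/\rho$. Whatever the value of $\rho$,

$$N\rho+M/\rho\ \ge\ 2\sqrt{NM}.$$

**Theoretical Contributions.** We turn this calculation into an algorithm and prove matching lower bounds. Let $\beta$ be the KL coefficient. When $R\gtrsim(1+\beta)\log N$, the minimax rates are as follows, up to powers of $R$ and $\log N$ and truncation at one.

| Placement of the $M$ ratings | Minimax suboptimality |
|---|---|
| Without reading the rankings, even adaptively | $\sqrt{Cd/M}$ |
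| After reading the rankings | $\sqrt{Cd/\sqrt{NM}}+\min\{\sqrt{d/M},\ d/(\beta M)\}$ |

For example, take $M=\sqrt N$, with $C,\beta$ fixed and $d,R$ logarithmic in $N$. Selection improves the rate from $N^{-1/4}$ to $N^{-3/8}$. The upper bound also holds under single-policy concentrability, and a version of it needs no access to the data policy.

**Paper Organization.** Section 2 fixes the setting and Section 3 gives the algorithm. Section 4 states the upper and lower bounds. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

## 2 Preliminaries

Prompts $x$ and responses $a$ range over finite sets. The dataset contains $N$ i.i.d. tuples $(x_i,a_i,a_i',z_i)$. Here $x_i\sim\nu$, the responses are drawn independently from the data policy $\mu(\cdot|x_i)$, and the ranking follows the Bradley–Terry model

$$z_i\sim\mathrm{Bern}\big(\sigma(r^\star(x_i,a_i)-r^\star(x_i,a_i'))\big),\qquad \sigma(t)=1/(1+e^{-t}).$$

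Each tuple also has a rating gap $y_i$, which is revealed only on request. At most $M\le N$ requests are allowed.

Fix $\beta>0$ and a reference policy $\pi_{\rm ref}$ with full support. The objective

$$J_\beta(\pi;r)=\langle\pi,r\rangle-\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x)\big),\qquad \langle\pi,r\rangle=\mathbb E_{x\sim\nu,\,a\sim\pi(\cdot|x)}\,r(x,a),$$

is maximized by $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The suboptimality of $\pi$ is

$$\mathrm{Sub}_r(\pi):=J_\beta(\pi_r;r)-J_\beta(\pi;r)=\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot|x)\|\pi_r(\cdot|x)\big). \tag{2}$$

We write $\pi^\star=\pi_{r^\star}$ and $\mathrm{Sub}=\mathrm{Sub}_{r^\star}$.

The policy class is $\Pi=\{\pi_r:r\in\mathcal R\}$, where $\mathcal R$ is a finite set of rewards with values in $[0,R]$ and $R\ge1$. Any finite policy class with implicit reward gaps in $[-R,R]$ has this form, after a shift of the rewards at each prompt.

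Put $\Delta_r(x,a,b)=r(x,a)-r(x,b)$ and $\Delta_r^i=\Delta_r(x_i,a_i,a_i')$. The DPO loss (Rafailov et al., 2023) and the ML-RDPO loss with rated set $I$ (Viano et al., 2026) are

$$\mathcal L_{\rm DPO}(r)=-\sum_{i=1}^N\log\sigma\big((2z_i-1)\Delta^i_r\big),\qquad \mathcal L_I(r)=\mathcal L_{\rm DPO}(r)+\sum_{i\in I}\frac{(y_i-\Delta_r^i)^2}{2\mathbb V}.$$

**Notation.** Unless stated otherwise, expectations of functions of $(x,a,b)$ use $x\sim\nu$ and independent $a,b\sim\mu(\cdot|x)$. The concentrability of $\pi$ is $C^\pi=\mathbb E_x\sum_a\pi(a|x)^2/\mu(a|x)$. We set $C^\star=C^{\pi^\star}$ and $C^{\max}=\max_{\pi\in\Pi}C^\pi$.

## 3 An Algorithm for Alignment with Selected Ratings

A pilot reward $r_0$ defines a similarity between responses and a density of peers:

$$k(x,a,b)=e^{-|\Delta_{r_0}(x,a,b)|},\qquad \rho(x,a)=\mathbb E_{b\sim\mu(\cdot|x)}\,k(x,a,b).$$

We estimate $\rho$ from extra generations, which are never shown to an annotator. Set

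$$\lambda=\frac{M}{2(1+R)N},\qquad m=\lceil\lambda^{-1/2}\rceil .$$

**Algorithm 1 (Selective ML-RDPO).**

1. Compute $r_0\in\arg\min_{\mathcal R}\mathcal L_{\rm DPO}$.
2. For each $i$, set $b_{i1}=a_i$ and draw $b_{i2},\dots,b_{im}$ independently from $\mu(\cdot|x_i)$.
3. Independently put each $i$ in $I$ with probability
$$q_i=\frac{\lambda}{\frac1m\sum_{j=1}^m k(x_i,a_i,b_{ij})}.$$
If $|I|>M$, keep only its first $M$ elements.
4. Request $(y_i)_{i\in I}$, compute $r_{\rm out}\in\arg\min_{\mathcal R}\mathcal L_I$, and return $\pi_{\rm out}=\pi_{r_{\rm out}}$.

The next lemma shows that this rule is affordable and favors isolated responses.

**Lemma 3.1.** *For any fixed pilot $r_0\in\mathcal R$,*

$$q_i\le1,\qquad \mathbb E\,q_i\le\frac M{2N},\qquad \mathbb E[q_i\mid x_i,a_i,a_i']\ge\frac{\lambda}{\rho(x_i,a_i)+\sqrt\lambda}.$$

**Tuning.** The selection rule does not need the coverage or the class size. All ratings are requested in one batch, and the final loss has no importance weights.

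## 4 Theoretical results

**Assumption 4.1.** We have $r^\star\in\mathcal R$. The tuples $(x_i,a_i,a_i',z_i,y_i)$ are i.i.d. For some $\mathbb V>0$, the noise $\xi_i=y_i-\Delta^i_{r^\star}$ satisfies $\mathbb E[e^{t\xi_i}\mid x_i,a_i,a_i']\le e^{\mathbb Vt^2/2}$ for all real $t$.

The noise need not be Gaussian, and it may be correlated with $z_i$.

### 4.1 Theoretical Guarantees for Selective ML-RDPO

For $\delta\in(0,1)$, put $d_\delta=\log(3|\mathcal R|/\delta)$ and $U=R^2+\mathbb V$. Define

$$\varepsilon_0^2=\frac{256R^2e^Rd_\delta}{N},\qquad \varepsilon_1^2=\frac{288\sqrt{2(1+R)}\,Ud_\delta}{\sqrt{NM}},\qquad \varepsilon_2^2=\frac{64(1+R)Ud_\delta}{M},$$

and

$$\Gamma(C)=4\sqrt C\,\varepsilon_1+2\min\{\varepsilon_2,\ \varepsilon_2^2/\beta\}.$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $6d_\delta\le M\le N$. With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

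*(a)* $\mathrm{Sub}(\pi_{\rm out})\le\min\{\Gamma(C^{\max}),\ 2\sqrt{C^{\max}}\,\varepsilon_0\}$.

*(b) Any $\pi_{\rm pen}\in\arg\max_{\pi\in\Pi}\{J_\beta(\pi;r_{\rm out})-\varepsilon_1\sqrt{C^\pi}\}$ has $\mathrm{Sub}(\pi_{\rm pen})\le\Gamma(C^\star)$.*

*(c) If $\pi\le C_\infty\mu$ pointwise for all $\pi\in\Pi$, then $\mathrm{Sub}(\pi_{\rm out})\le8(C_\infty\varepsilon_1^2+\varepsilon_2^2)/\beta$.*

**Acceleration.** The first term of $\Gamma$ is the rating bound in (1), with $M$ replaced by $\sqrt{NM/(1+R)}$. The second term has no coverage factor. Ignoring powers of $R$ and $U$, it is the smaller term as soon as $M\ge N/C^2$ or $M^3\ge Nd_\delta^2/(C^2\beta^4)$. Part (c) gives the same effective sample size in the fast rate.

> **Dividing a budget.** Suppose a rating costs as much as $p\ge1$ rankings and the first term dominates. The bound is then optimized by spending equal amounts on the two sources. The cost of a given accuracy grows as $\sqrt p$, whereas it grows as $p$ when every pair is rated.

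**Robustness.** By part (a), selection preserves the usual ranking-only guarantee. Moreover, the extra generations serve only to make the rule easy to compute, as the next result shows.

**Theorem 4.3.** *In the setting of Theorem 4.2, suppose also that $y_i$ and $z_i$ are conditionally independent given $(x_i,a_i,a_i')$. There is a learner that has no access to $\nu$ or $\mu$ beyond the dataset, requests one batch of at most $M$ gaps, and has suboptimality at most $5\Gamma(C^{\max})$ with probability at least $1-\delta$.*

### 4.2 Matching Lower Bounds

The lower bounds allow a stronger learner. It knows the problem $(\nu,\mu,\pi_{\rm ref},\mathcal R)$ and sees the $N$ ranked pairs. It then makes $M$ sequential queries, each consisting of any prompt and any two responses. It receives both individual rewards with independent $\mathcal N(0,\mathbb V/2)$ noise, and may output any policy. We allow $\mathbb V=0$ here.

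Call a learner *blind* if its queries do not depend on $z_1,\dots,z_N$. Its output may still use the rankings. The blind learners include those that use only one source, and ML-RDPO with random ratings.

Let $\mathfrak M$ be the supremum of $\inf_{\rm learner}\max_{r^\star\in\mathcal R}\mathbb E\,\mathrm{Sub}$ over problems with $\log|\mathcal R|\le d$ and $C^{\max}\le C$. Define $\mathfrak M_{\rm blind}$ in the same way with blind learners. Throughout this subsection,

$$1\le M\le N,\qquad 16\le C\le N,\qquad \Lambda=\log(150N),\qquad S=\lfloor d/\Lambda\rfloor\ge1,$$

and $c>0$ is a universal constant.

**Theorem 4.4.** *Let $2\beta\Lambda\le h\le R$. Put $\kappa=e^{h-R}\min\{1,h^2\}$ and $M_h=M\min\{1,h^2/\mathbb V\}$. Then*

$$\mathfrak M\ge ch\min\Big\{1,\ \sqrt{\frac{CS}{\kappa N}},\ \sqrt{\frac{CS}{\sqrt{NM}}}+\frac S{M_h}\Big\},\qquad \mathfrak M_{\rm blind}\ge ch\min\Big\{1,\ \sqrt{\frac{CS}{\kappa N}},\ \sqrt{\frac{CS}{M}}\Big\}.$$

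**Corollary 4.5.** *Suppose $1\le\mathbb V\le R^2$ and $M\ge12d$. Suppose also that $2\beta\Lambda\le1$ or $R\ge(4\beta+2)\Lambda$. Up to factors polynomial in $R$ and $\Lambda$,*

$$\mathfrak M\asymp\min\Big\{1,\ \sqrt{\frac{Cde^R}{N}},\ \sqrt{\frac{Cd}{\sqrt{NM}}}+\min\Big\{\sqrt{\frac dM},\frac d{\beta M}\Big\}\Big\},$$

$$\mathfrak M_{\rm blind}\asymp\min\Big\{1,\ \sqrt{\frac{Cde^R}{N}},\ \sqrt{\frac{Cd}{M}}\Big\}.$$

So a blind learner cannot improve on the better single source. A learner that reads the rankings can, and one batch of gaps on logged pairs achieves the full improvement.

The problems behind Theorem 4.4 have $\mu\ne\pi_{\rm ref}$. The separation persists when the reference policy generates the data.

**Theorem 4.6.** *Let $R\ge(4\beta+2)\Lambda$, and restrict both suprema to problems with $\mu=\pi_{\rm ref}$. Then*

$$\mathfrak M\ge cR\min\Big\{1,\sqrt{\frac{CS}{\sqrt{NM}}},\,C\sqrt{\frac SN}\Big\},\qquad \mathfrak M_{\rm blind}\ge cR\min\Big\{1,\sqrt{\frac{CS}M},\Big(\frac{C^2S}N\Big)^{1/3}\Big\}.$$

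For $M\ge N/C^2$, the first bound and Theorem 4.2 both reduce to $\sqrt{Cd/\sqrt{NM}}$ in the nontrivial range. When $\mathbb V\le R^2$, they differ only by powers of $R$ and $\Lambda$.

## 5 Related Work

The closest work is Viano et al. (2026), from which we take the feedback model and the final loss. Their rated pairs are given or drawn at random. For multi-armed bandits with rewards and duels, Wang et al. (2025) obtain regret governed by the better source at each arm.

Several papers study mixed annotation budgets. Fageot et al. (2026) show in simulations that a two-stage mixture of ratings and comparisons can beat either alone. Goldberger and Rudi (2026) give a consistent adaptive rule for selecting the best few items. Dong et al. (2026) optimize the asymptotic variance for estimating a fixed functional. Earlier, comparisons were shown to save labels for halfspaces (Kane et al., 2017) and smooth regression (Xu et al., 2020). To our knowledge, the $\sqrt{NM}$ rate and its lower bound are new.

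Das et al. (2024) and Han et al. (2026) choose which pairs to compare. Chen et al. (2025) reduce the exponential dependence on $R$ by collecting new comparisons against progressively better responses. We share their observation that comparisons are informative between responses of similar quality, but our comparisons are fixed in advance.

We borrow several tools. Subsampling from a pilot fit appears in Fithian and Hastie (2014). Our likelihood argument is standard (Zhang, 2006). The penalty in Theorem 4.2(b) adapts the $\chi^2$ regularization of Huang et al. (2024). Fast rates from KL curvature are studied by Zhao et al. (2025). The average of $1/\rho$ is the order-zero diversity of Leinster and Cobbold (2012), and Lemma B.1 is an elementary bound of the kind studied by Leinster and Meckes (2016).

## 6 Conclusions

Rankings compare responses of similar quality, and they also identify the responses that lack such peers. Directing the ratings to those responses raises the effective sample size from $M$ to about $\sqrt{NM}$, and no placement does essentially better in the worst case.

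Some questions remain. For large $R$ and $\mathbb V\le R^2$, our upper and lower bounds on the leading term differ by a factor of order $R^{1/4}\sqrt{\log N}$. Corollary 4.5 does not cover constant $\beta$ with small $R$. The learner of Theorem 4.3 is computationally inefficient. We also assume unbiased ratings, and we have not tested the method on language models.

## A Omitted Proofs

We use the squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le H^2\le\min\{2,\mathrm{KL}\}$. For real $s,t$, we write $H(s,t)$ for the distance between $\mathrm{Bern}(\sigma(s))$ and $\mathrm{Bern}(\sigma(t))$.

### A.1 Proof of Lemma 3.1

Since $k(x_i,a_i,b_{i1})=1$ and $\lambda\le1/4$, we have $q_i\le\lambda m\le\sqrt\lambda+\lambda\le1$.

Given $x_i$, the responses $b_{i1},\dots,b_{im}$ are exchangeable. Apply Lemma B.1 to the empirical distribution of their pilot rewards. This gives $\mathbb Eq_i\le\lambda(1+R)=M/(2N)$.

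Given $(x_i,a_i,a_i')$, the denominator of $q_i$ has mean at most $\rho(x_i,a_i)+1/m\le\rho(x_i,a_i)+\sqrt\lambda$. Jensen's inequality gives the last claim. ∎

### A.2 Proof of Theorem 4.2

The *centered difference* of rewards $r',r$ is $f=r'-r-\mathbb E_{b\sim\mu(\cdot|x)}(r'-r)(x,b)$. Put $\tau=\sqrt\lambda$. For a given pilot, define

$$\mathrm{Err}_{\rm rank}(f)=\mathbb E[k\,\Delta_f^2],\qquad \mathrm{Err}_{\rm rat}(f)=\mathbb E\frac{f^2}{\rho+\tau}.$$

Call $f$ *resolved* if

$$\mathrm{Err}_{\rm rank}(f)\le\frac{2048R^2d_\delta}N\quad\text{and}\quad \mathrm{Err}_{\rm rat}(f)\le\frac{32Ud_\delta}{\lambda N}=\varepsilon_2^2.$$

Let $f$ be the centered difference of $r_{\rm out},r^\star$. By Lemma A.2 below, with probability at least $1-\delta$ it is resolved and $\mathbb Ef^2\le\varepsilon_0^2$. Lemma A.1 then gives nonnegative functions $g,u$ with

$$|f(x,a)|\le g(x)+u(x,a),\qquad \mathbb Eg^2\le\varepsilon_2^2,\qquad \mathbb Eu^2\le\varepsilon_1^2. \tag{3}$$

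*(a)* The policy $\pi_{\rm out}$ maximizes $J_\beta(\cdot\,;r_{\rm out})$, and shifts depending only on the prompt cancel. Hence

$$\mathrm{Sub}(\pi_{\rm out})\le\langle\pi_{\rm out}-\pi^\star,f\rangle. \tag{4}$$

Cauchy–Schwarz gives $\langle\pi,|v|\rangle\le\sqrt{C^\pi\,\mathbb Ev^2}$ for any $v$. Taking $v=f$ proves the bound $2\sqrt{C^{\max}}\varepsilon_0$. Taking $v=u$ in (3) gives, for $\pi=\pi_{\rm out}$ and $C=C^{\max}$,

$$\mathrm{Sub}(\pi)\le2\sqrt C\varepsilon_1+\mathbb E_x\big[g(x)\,\|\pi(\cdot|x)-\pi^\star(\cdot|x)\|_1\big]. \tag{5}$$

The last term is at most $2\varepsilon_2$. By Cauchy–Schwarz, Pinsker's inequality and (2), it is also at most

$$\varepsilon_2\sqrt{2\,\mathrm{Sub}(\pi)/\beta}\le\tfrac12\mathrm{Sub}(\pi)+\varepsilon_2^2/\beta.$$

So (5) implies $\mathrm{Sub}(\pi)\le\Gamma(C)$.

*(b)* We may assume $C^\star<\infty$. Comparing $\pi_{\rm pen}$ with $\pi^\star$ in the penalized objective gives

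$$\mathrm{Sub}(\pi_{\rm pen})\le\langle\pi_{\rm pen}-\pi^\star,f\rangle+\varepsilon_1\big(\sqrt{C^\star}-\sqrt{C^{\pi_{\rm pen}}}\big).$$

The function $u$ contributes at most $\varepsilon_1(\sqrt{C^\star}+\sqrt{C^{\pi_{\rm pen}}})$ to the inner product. Thus (5) holds with $\pi=\pi_{\rm pen}$ and $C=C^\star$.

*(c)* By (4), Cauchy–Schwarz and $\sum(P-Q)^2/(P+Q)\le2H^2\le2\,\mathrm{KL}$,

$$\mathrm{Sub}(\pi_{\rm out})^2\le\frac{2\,\mathrm{Sub}(\pi_{\rm out})}\beta\,\langle\pi_{\rm out}+\pi^\star,f^2\rangle .$$

By (3), the last factor is at most $4(\varepsilon_2^2+C_\infty\varepsilon_1^2)$. ∎

The geometric mean of the two errors comes from the following lemma.

**Lemma A.1 (Error decomposition).** *For any pilot and any $f$, there are $g,u\ge0$ with $|f(x,a)|\le g(x)+u(x,a)$ and*

$$\mathbb Eg^2=\mathrm{Err}_{\rm rat}(f),\qquad \mathbb Eu^2\le\sqrt{\mathrm{Err}_{\rm rank}(f)\,\mathrm{Err}_{\rm rat}(f)}+\tau\,\mathrm{Err}_{\rm rat}(f).$$

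*In particular, every resolved $f$ satisfies (3).*

*Proof.* Fix $x$ and omit it. Put $w=\rho+\tau$ and

$$g^2=\mathbb E_b\frac{f(b)^2}{w(b)},\qquad u=(|f|-g)_+,\qquad \tilde f(a)=\frac{\mathbb E_b[k(a,b)f(b)]}{w(a)}.$$

The triangle inequality gives $k(a,b')\ge k(a,b)k(b,b')$. Averaging over $b'$ and using $k\le1$ gives $w(a)\ge k(a,b)w(b)$. Together with Cauchy–Schwarz, this yields

$$\tilde f(a)^2\le\frac{\mathbb E_b[k(a,b)f(b)^2]}{w(a)}\le g^2 .$$

Therefore $u\le|f-\tilde f|$, and clearly $u\le|f|$. We also have

$$w(a)\big(f(a)-\tilde f(a)\big)=\mathbb E_b[k(a,b)\Delta_f(a,b)]+\tau f(a).$$

Multiply the two bounds on $u$, and use Cauchy–Schwarz with $\rho\le w$:

$$u(a)^2\le\frac{|f(a)|}{\sqrt{w(a)}}\sqrt{\mathbb E_b[k(a,b)\Delta_f(a,b)^2]}+\tau\frac{f(a)^2}{w(a)}.$$

Averaging over $(x,a)$ and applying Cauchy–Schwarz proves the first claim. For resolved $f$, the bound is at most $(256+32)Ud_\delta/(N\sqrt\lambda)=\varepsilon_1^2$. ∎

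**Lemma A.2 (Concentration).** *With probability at least $1-\delta$, the centered difference $f$ of $r_{\rm out},r^\star$ is resolved and satisfies $\mathbb Ef^2\le\varepsilon_0^2$.*

*Proof.* The pilot depends on the data, so we treat all possible pilots at once. Draw in advance the extra generations and one uniform variable per index for the selection step. Each fixed $r_0\in\mathcal R$ then defines an untruncated set $I(r_0)$.

By Lemma 3.1 and Chernoff's bound, $\mathbb P(|I(r_0)|>M)\le e^{-M/6}$. So, with probability at least $1-\delta/3$, no pilot causes truncation.

Fix $r_0,r\in\mathcal R$, and let $f$ be the centered difference of $r,r^\star$. Put

$$D(r)=\mathbb EH^2(\Delta_r,\Delta_{r^\star}),\qquad G=\mathbb E[q_i(\Delta_f^i)^2].$$

Centering gives $\mathbb E_b\Delta_f(x,a,b)^2\ge f(x,a)^2$, so Lemma 3.1 implies

$$G\ge\lambda\,\mathrm{Err}_{\rm rat}(f). \tag{6}$$

Write $\mathcal L_{I(r_0)}(r)-\mathcal L_{I(r_0)}(r^\star)=X+Y$, where $X$ is the ranking part and $Y$ the rating part. By independence of the tuples,

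$$\mathbb Ee^{-X/2}=(1-D(r)/2)^N\le e^{-ND(r)/2}. \tag{7}$$

A rated pair with $v=\Delta_f^i$ contributes $(v^2-2v\xi_i)/(2\mathbb V)$ to $Y$. By Assumption 4.1,

$$\mathbb E\big[e^{-(v^2-2v\xi_i)/(4\mathbb V)}\mid x_i,a_i,a_i'\big]\le e^{-v^2/(8\mathbb V)}\le1-\frac{v^2}{8U}. \tag{8}$$

The last step uses $1-e^{-t}\ge t/(1+t)$ and $|v|\le2R$. For a fixed pilot, selection is independent of $\xi_i$ given $(x_i,a_i,a_i')$. Thus $\mathbb Ee^{-Y/2}\le e^{-NG/(8U)}$. By Markov's inequality and Cauchy–Schwarz,

$$\mathbb P(X+Y\le0)\le\mathbb Ee^{-(X+Y)/4}\le\exp\Big(-\frac{ND(r)}4-\frac{NG}{16U}\Big).$$

Take a union bound over the pairs $(r_0,r)$ for which the right side is below $e^{-2d_\delta}$. Using (7), take another over the $r$ with $ND(r)/2>d_\delta$, for the event $X\le0$. Each costs at most $\delta/3$. Outside the three exceptional events, the actual pilot and output satisfy

$$D(r_0)\le2d_\delta/N,\qquad D(r_{\rm out})\le8d_\delta/N,\qquad G\le32Ud_\delta/N.$$

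Now (6) bounds $\mathrm{Err}_{\rm rat}(f)$ as required. Next write $\Delta_f=(\Delta_{r_{\rm out}}-\Delta_{r_0})+(\Delta_{r_0}-\Delta_{r^\star})$ and apply Lemma B.2 to each term with $s=\Delta_{r_0}$. The triangle inequalities in $L^2$ and for $H$ give

$$\sqrt{\mathrm{Err}_{\rm rank}(f)}\le8R\Big(\sqrt{D(r_{\rm out})}+2\sqrt{D(r_0)}\Big)\le\sqrt{2048R^2d_\delta/N}.$$

Finally, Lemma B.2 gives $\mathbb Ef^2=\frac12\mathbb E\Delta_f^2\le32R^2e^RD(r_{\rm out})\le\varepsilon_0^2$. ∎

### A.3 Proof of Theorem 4.3

**The learner.** Define

$$\mathcal R_0=\{r\in\mathcal R:\mathcal L_{\rm DPO}(r)\le\min_{\mathcal R}\mathcal L_{\rm DPO}+4d_\delta\},\qquad \ell(r,r')=\frac\beta N\sum_i\mathrm{KL}\big(\pi_{r'}(\cdot|x_i)\|\pi_r(\cdot|x_i)\big).$$

Call $(r,r')\in\mathcal R_0^2$ *close on $I$* if $\sum_{i\in I}(\Delta_r^i-\Delta_{r'}^i)^2\le16\mathbb Vd_\delta$. Let $W(I)$ be the maximum of $\ell$ over such pairs. The learner requests a set $I$ that minimizes $W$ subject to $|I|\le M$. It returns $\pi_{\hat r}$, where $\hat r\in\mathcal R_0$ is the least-squares fit to those ratings.

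**Analysis.** For i.i.d. variables in $[0,b]$ with mean $p$ and sample mean $\bar p$, each of the inequalities

$$\bar p\le2p+2bd_\delta/N,\qquad p\le2\bar p+4bd_\delta/N \tag{9}$$

fails with probability at most $e^{-2d_\delta}$. This follows from Markov's inequality, since $e^t\le1+2t$ and $e^{-t}\le1-t/2$ on $[0,1]$.

For the analysis only, draw the set $I^\star=I(r^\star)$ from Lemma A.2. It has at most $M$ elements except with probability $\delta/3$. Each of the next five statements fails with probability at most $|\mathcal R|^2e^{-2d_\delta}\le\delta/9$.

1. For all $r$, $\mathcal L_{\rm DPO}(r)-\mathcal L_{\rm DPO}(r^\star)\ge ND(r)-4d_\delta$. This follows from (7). It implies that $r^\star\in\mathcal R_0$ and that $D\le8d_\delta/N$ on $\mathcal R_0$.
2. Every $r$ that fits the ratings at least as well as $r^\star$ has $\sum_{i\in I}(\Delta^i_r-\Delta^i_{r^\star})^2\le16\mathbb Vd_\delta$. This follows from the first inequality in (8), applied conditionally on the ranked data.
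3. For all $r,r'$, the second inequality in (9) holds for $\mathbf 1\{i\in I^\star\}(\Delta_r^i-\Delta_{r'}^i)^2$, with $b=4R^2$.
4. For all $r,r'$, $\ell(r,r')\le2\,\mathrm{Sub}_r(\pi_{r'})+4Rd_\delta/N$.
5. For all $r,r'$, $\mathrm{Sub}_r(\pi_{r'})\le2\ell(r,r')+8Rd_\delta/N$.

The last two use (9) with $b=2R$, since $\beta\log(\pi_{r'}/\pi_r)\le2R$.

Assume all these events hold. Let $(r,r')$ be close on $I^\star$, and let $f$ be the centered difference of $r',r$. Use $r^\star$ as the pilot. Statement 3 gives $G\le32Ud_\delta/N$, so $\mathrm{Err}_{\rm rat}(f)\le\varepsilon_2^2$ by (6). Statement 1 and Lemma B.2 give

$$\sqrt{\mathrm{Err}_{\rm rank}(f)}\le8R\big(\sqrt{D(r)}+\sqrt{D(r')}\big)\le\sqrt{2048R^2d_\delta/N}.$$

So $f$ is resolved. The proof of Theorem 4.2(a), with $r$ in place of $r^\star$, gives $\mathrm{Sub}_r(\pi_{r'})\le\Gamma:=\Gamma(C^{\max})$. By statements 2 and 4,

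$$\ell(r^\star,\hat r)\le W(I)\le W(I^\star)\le2\Gamma+4Rd_\delta/N.$$

Statement 5 now gives $\mathrm{Sub}(\pi_{\hat r})\le4\Gamma+16Rd_\delta/N\le5\Gamma$. ∎

### A.4 Proof of Theorem 4.4

**Common construction.** We will choose positive integers $L,K$ such that

$$L\le17\sqrt{N/C},\qquad K\eta\le\tfrac12,\qquad\text{where }\eta=\frac2{CL}. \tag{10}$$

There are $S$ groups of $L$ prompts, and $\nu$ is uniform. The responses are $0,1,\dots,K$. A *cell* is a pair $(x,a)$ with $a\ge1$. For each cell set

$$\mu(a|x)=\eta,\qquad \pi_{\rm ref}(a|x)=e^{-(R-h/2)/\beta}\,\pi_{\rm ref}(0|x).$$

Response $0$ always has reward $0$. Each group has at most one *top* cell, with reward $R$. All other cells have reward at most $R-h$.

Put $t=e^{-h/(2\beta)}$. By (10), $t\le1/(150N)\le\eta$. Under $\pi_r$, each non-top cell has probability at most $t$. Each top cell has probability at least $1-t-Kt^2\ge1-2t$. Therefore

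$$C^{\pi_r}\le2+Kt^2/\eta+1/(\eta L)\le3+C/2\le C.$$

Each group will have at most $1+2LK\le1+CL^2/2\le150N$ possible configurations. Hence $\log|\mathcal R|\le S\Lambda\le d$.

Say that the output $\pi$ *flags* a cell if $\pi(a|x)>1/2$. It *errs* on a group if the flagged cells there differ from the top cells. In that case some prompt has an event with probability at least $1/2$ under $\pi$ and at most $2t$ under $\pi^\star$. At that prompt,

$$\mathrm{KL}(\pi\|\pi^\star)\ge\tfrac12\log\tfrac1{2t}-\log2\ge\frac h{8\beta},$$

because $h/\beta\ge2\Lambda\ge12\log2$. By (2),

$$\mathrm{Sub}(\pi)\ge\frac h{8L}\cdot(\text{fraction of groups on which }\pi\text{ errs}). \tag{11}$$

We draw the group configurations $\theta_1,\dots,\theta_S$ independently. Each equals a null configuration $\varnothing$ with probability $1/2$, and is otherwise uniform over the remaining ones. Let $P_{s,\theta}$ be the law of the interaction and output given $\theta_s=\theta$. Let $n_{s,j}$ be the expected number of ratings of cell $j$ of group $s$ under $P_{s,\varnothing}$. There are $2M$ individual ratings, and the conditioning event has probability $1/2$. Thus

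$$\operatorname*{avg}_{s,j}n_{s,j}\le\frac{4M}{SLK}. \tag{12}$$

**Arbitrary learners.** Under $\varnothing$, all cells of the group have reward $R-h$. Under configuration $j$, the reward of cell $j$ is raised to $R$. Choose

$$L=\Big\lceil\max\Big\{16\sqrt{\tfrac{\kappa N}{CS}},\ \min\Big\{16\sqrt{\tfrac{\sqrt{NM}}{CS}},\ \tfrac{32M_h}S\Big\}\Big\}\Big\rceil,\qquad K=\Big\lceil\frac{32M_h}{SL}\Big\rceil.$$

If $K>1$, then $L<32M_h/S$, which forces $L^2\ge256\sqrt{NM}/(CS)$. In that case $(K-1)\eta\le64M/(SCL^2)\le1/4$. Also $\eta\le1/8$ and $L\le\lceil16\sqrt{N/C}\rceil$. So (10) holds.

We pass from $P_{s,\varnothing}$ to $P_{s,j}$ in two steps.

First change only the rating oracle. The two interactions can be coupled until cell $j$ is rated, and each rating of $j$ contributes $h^2/\mathbb V$ to their KL divergence. By the chain rule and Pinsker's inequality, the change in total variation is at most

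$$\min\Big\{n_{s,j},\ \sqrt{n_{s,j}h^2/(2\mathbb V)}\Big\}.$$

When $\mathbb V=0$, use only the first entry. By (12), the average of $n_{s,j}$ is at most $\frac18\max\{1,\mathbb V/h^2\}$. By concavity, the average change is at most $1/4$.

Next change the rankings. Only pairs containing cell $j$ exactly once are affected. Against another cell, the squared Hellinger distance is at most $2$. Against response $0$, it is at most $2\kappa$ by Lemma B.2. For the whole dataset it is therefore at most

$$N\cdot\frac{2\eta}{SL}\big(2(K-1)\eta+2\kappa\big)=\frac{16N(K-1)}{SC^2L^3}+\frac{8N\kappa}{SCL^2}\le\frac1{16}. \tag{13}$$

Indeed, the second term is at most $1/32$. The first is zero or at most $512NM/(S^2C^2L^4)\le1/128$. By data processing, this step changes total variation by at most $1/4$.

Hence $\operatorname{avg}_{s,j}\mathrm{TV}(P_{s,\varnothing},P_{s,j})\le1/2$. No output is correct for both $\varnothing$ and $j$, so the expected fraction of errors is at least $\frac12(1-\frac12)$. By (11), $\mathfrak M\ge h/(32L)$, which is the first claim.

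**Blind learners.** Under $\varnothing$, all cells of the group have reward $0$. Under $(j,-)$ or $(j,+)$, cell $j$ alone is changed, to $R-h$ or $R$ respectively. Choose

$$L=\Big\lceil16\sqrt{\max\{\kappa N,M\}/(CS)}\Big\rceil,\qquad K=\lfloor CL/4\rfloor\ge CL/8.$$

Then (10) holds, and the right side of (12) is at most $1/8$.

Until cell $j$ is first rated, a blind learner's queries have the same law under $\varnothing$ and $(j,-)$. So under $(j,-)$ it rates $j$ with probability at most $n_{s,j}$. Changing the oracle and then the rankings gives

$$\mathrm{TV}(P_{s,(j,-)},P_{s,(j,+)})\le n_{s,j}+\sqrt{8N\kappa/(SCL^2)}.$$

The average is at most $1/2$. No output is correct for both signs, so the expected fraction of errors is at least $1/8$. By (11), $\mathfrak M_{\rm blind}\ge h/(64L)$. ∎

### A.5 Proof of Corollary 4.5

For the upper bound on $\mathfrak M$, apply Theorem 4.2(a) with $\delta=1/N$, so that $d_\delta\le2d$. The suboptimality never exceeds $2R$, so the failure event adds at most $2R/N$.

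For the upper bound on $\mathfrak M_{\rm blind}$, minimize $\mathcal L_I$ with $I=\{1,\dots,M\}$. Now (8) gives $\mathbb Ee^{-Y/2}\le\exp(-M\,\mathbb E\Delta_f^2/(8U))$. The union bound of Lemma A.2 yields $\mathbb Ef^2\le\min\{\varepsilon_0^2,16Ud_\delta/M\}$, and (4) gives the claim.

For the lower bounds, put $h_1=1$ if $2\beta\Lambda\le1$, and $h_1=R/2$ otherwise. Consider any admissible $h\le h_1$. In the first case,

$$h\sqrt{CS/(\kappa N)}\ge\sqrt{CSe^{R-1}/N}.$$

In the second case $\kappa N\le1$, so the entry containing $\kappa$ can be dropped from the minimum.

Taking $h=h_1$ in Theorem 4.4 gives the blind bound and the $\sqrt{NM}$ term. Next take $h=\max\{2\beta\Lambda,\sqrt{S/M}\}\le h_1$. Since $\mathbb V\ge1$, both $h$ and $hS/M_h$ are at least

$$\frac S{Mh}=\min\Big\{\sqrt{\frac SM},\ \frac S{2\beta\Lambda M}\Big\}.$$

Take the larger of the two resulting bounds and use $S\ge d/(2\Lambda)$. ∎

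### A.6 Proof of Theorem 4.6

Use the construction of Section A.4 with $h=R/2$ and $\pi_{\rm ref}=\mu$. Then $\kappa N\le1/150$. A top cell still has probability at least $1-t^4/\eta-Kt^2\ge1-2t$. So (11) holds if we count only groups with an unflagged top cell.

**Arbitrary learners.** Use the same rewards as before, with

$$L=\Big\lceil16\sqrt{\max\{\sqrt{NM},\,8N/C\}/(CS)}\Big\rceil,\qquad K=\max\{4L,\lceil32M/(SL)\rceil\}.$$

If $K=4L$, then $K\eta=8/C\le1/2$ and the first term of (13) is at most $1/32$. Otherwise the earlier estimates apply. So (10) holds, and the average total variation is again at most $1/2$.

At a prompt with no top cell, symmetry gives each cell probability at most $1/K$. Thus

$$C^{\pi_r}\le2+\frac1{K\eta}+\frac1{L\eta}\le2+\frac C8+\frac C2\le C.$$

Any output flags at most a fraction $1/K\le1/4$ of the cells in a group. On average, cell $j$ is therefore flagged under $P_{s,j}$ with probability at most $3/4$. The expected fraction of errors is at least $1/8$, and $\mathfrak M\ge h/(64L)$.

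**Blind learners.** Choose

$$L=\Big\lceil\max\Big\{16\sqrt{M/(CS)},\ 8\big(N/(C^2S)\big)^{1/3}\Big\}\Big\rceil,\qquad K=2\lfloor CL/8\rfloor\ge CL/8.$$

These satisfy (10). Match the cells of each prompt in pairs. Under $\varnothing$ all rewards are $0$. Configuration $j$ changes cell $j$ to $R$ and its partner $j'$ to $R/2$. At unchanged prompts $\pi_r=\mu$, so $C^{\pi_r}\le2+C/2\le C$.

The same two-step comparison gives

$$\mathrm{TV}(P_{s,j},P_{s,j'})\le n_{s,j}+n_{s,j'}+\sqrt{\frac{N(4\eta^2+8\eta\kappa)}{SL}}.$$

By (12), the sum of the first two terms averages at most $1/4$. The quantity under the root equals $16N/(SC^2L^3)+16N\kappa/(SCL^2)\le1/16$. No output flags both $j$ and $j'$. So the expected fraction of errors is at least $1/8$, and $\mathfrak M_{\rm blind}\ge h/(64L)$. ∎

## B Technical Lemmas

**Lemma B.1.** *Let $P$ be a probability measure on $[0,R]$ and $\rho(s)=\int e^{-|s-t|}P(dt)$. Then $\int P(ds)/\rho(s)\le1+R$.*

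*Proof.* Let $\omega$ be Lebesgue measure on $[0,R]$ plus mass $1/2$ at each endpoint. Direct integration gives $\int e^{-2|s-t|}\omega(dt)=1$ for every $s\in[0,R]$. The triangle inequality gives $\rho(s)\ge e^{-|s-t|}\rho(t)$. Therefore

$$\int\frac{P(ds)}{\rho(s)}=\iint\frac{e^{-2|s-t|}}{\rho(s)}P(ds)\,\omega(dt)\le\iint\frac{e^{-|s-t|}}{\rho(t)}P(ds)\,\omega(dt)=1+R.\qquad∎$$

**Lemma B.2.** *For $R\ge1$, $s,t\in[-R,R]$ and $0\le h\le R$,*

$$e^{-|s|}(s-t)^2\le64R^2H^2(s,t),\qquad H^2(R-h,R)\le2e^{h-R}\min\{1,h^2\}.$$

*Proof.* Put $v=|s-t|$ and $\alpha=1-H^2(s,t)/2\in[0,1]$. Then $1-\alpha^2\le H^2(s,t)\le2(1-\alpha^2)$, and

$$1-\alpha^2=\Big(\sqrt{\sigma(s)\sigma(-t)}-\sqrt{\sigma(-s)\sigma(t)}\Big)^2=\frac{e^{v/2}(1-e^{-v/2})^2}{4\cosh(s/2)\cosh(t/2)}.$$

For the first claim, use $\cosh(s/2)\cosh(t/2)\le e^{|s|+v/2}$ and $1-e^{-v/2}\ge v/(2+v)\ge v/(4R)$. For the second, take $s=R-h$ and $t=R$. The denominator is then at least $e^{R-h/2}$, and $1-e^{-h/2}\le\min\{1,h\}$. ∎
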